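# Water-Filling at Complex Frequencies: The Capacity of Slowly Fading Multipath Channels with Rough Gains, Uniformly in the SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-continuous Gaussian channel with finitely many paths whose gains are stationary and ergodic, vary at rate $\varepsilon$, and are known at both ends. We determine its wideband capacity per degree of freedom up to an error $O(\varepsilon^c)$ that is uniform over all signal-to-noise ratios $S$. The capacity equals the time–frequency water-filling value minus a term $\Lambda(\varepsilon\log^+S)$, where $\Lambda$ is the value of a convex double obstacle problem for the transfer function at complex frequencies. We assume moment and Hölder conditions on the gains, a Diophantine condition on the delays, and a Gaussian component in each gain whose Doppler spectrum decays at most polynomially. This component may be very weak, but it cannot be omitted. The theorem also gives the high-SNR offset up to the same error and, for a fixed fading law, a Weyl law for the exponentially small eigenvalues. The main tool is a matrix scaling theorem that reduces an averaged determinant at any SNR to one at moderate SNR.

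## I. Introduction

The capacity of a time-invariant filter with Gaussian noise can be read off from its transfer function. Holsinger [1] and Gallager [2] restricted the filter to long intervals and applied the theorem of Kac, Murdock and Szegő [3], which gives water-filling over frequency. For a doubly-dispersive channel with time-varying transfer function $\sigma(x,\omega)$, the natural candidate is water-filling over time and frequency [4]:

$$I_0(S)=\text{mean of }\log^+(B|\sigma|^2),\qquad S=\text{mean of }(B-|\sigma|^{-2})_+ .\tag{1}$$

Jung [5] asked when a formula of this type is the limit of the Holsinger–Gallager procedure. He approached the question through conditions on the time oscillation of a symbol that decays in frequency, and singled out almost-periodic channels as an important extension.

Rigorous versions of (1) are due to Farrell and Strohmer [6] and Hammerich [7]. Such results approximate the eigenvalues up to a small additive error, which does not control capacity uniformly in the SNR. For discrete-time channels, Levy, Zeitouni and Shamai [8] and Hachem, Hardy and Shamai [9] give exact expressions at every SNR. These involve Lyapunov exponents or an auxiliary matrix process rather than the transfer function. The two-tap case [8, Prop. 14] already shows that (1) can have the wrong high-SNR offset, however slow the fading. This leaves the question of what formula in terms of $\sigma$ should replace (1).

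The obstruction is known in semiclassical analysis: a non-normal operator can have exponentially small singular values where its symbol vanishes [10]. Melin and Sjöstrand [11] bounded determinants from above by complex deformations of phase space. Hitrik, Sjöstrand and Vogel [12] counted the exponentially small singular values of a weighted $\bar\partial$ operator through a double obstacle problem, which is the closest precedent for the form of our answer.

Random perturbations of all matrix entries remove these singular values [13]. In a channel, however, only the existing paths are random. Structured perturbations of tridiagonal matrices are studied in [14]. Our integrand is a Ronkin function, which also governs dimer models [15] and the amoeba formula proposed for non-Hermitian lattices [16]. Our use of stable polynomials for matrix scaling follows an idea of Gurvits [17], developed further in [18].

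### A. Main Results

Fix $L\ge1$ and real delays $0=\tau_0<\tau_1<\dots<\tau_L$. Let $h=(h_0,\dots,h_L)$ be a measurable, stationary, ergodic complex process on $\mathbb R$. The channel operator and its symbol are

$$(Hf)(x)=\sum_{j=0}^Lh_j(\varepsilon x)f(x-\tau_j),\qquad \sigma(x,\omega)=\sum_{j=0}^Lh_j(x)e^{-i2\pi\omega\tau_j}.$$

Let $I_\varepsilon(S)$ be the capacity per degree of freedom in the wideband limit, defined in (5). We make three assumptions, with constants $K,b>1$ and $0<\beta\le1$.

**(A1) Moments and regularity.** For all $j$ and $x$,
$$\mathbb E|h_j(0)|^2\le K,\qquad \mathbb E|h_j(x)-h_j(0)|^2\le K|x|^{2\beta},\qquad \mathbb E|h_0(0)|^{-\beta}+\mathbb E|h_L(0)|^{-\beta}\le K.$$

**(A2) Roughness.** We have $h_j=h_j^\circ+g_j$. The $g_j$ are independent, stationary, circular Gaussian processes, independent of $h^\circ$, with spectral densities at least $\varepsilon^b(1+|\nu|)^{-b}$.

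**(A3) Delays.** Every nonzero integer combination satisfies $|\sum n_j\tau_j|\ge K^{-1}(\sum|n_j|)^{-b}$.

With suitable constants, (A3) holds for commensurate delays, for algebraic delays and for almost all delays. Conditions (A1) and (A2) cover Gauss–Markov Rayleigh fading for small $\varepsilon$, also when periodic or almost-periodic Hölder gains with a uniformly random phase are added. Strictly band-limited Doppler spectra, such as the Jakes spectrum, do not satisfy (A2).

Write $\mathrm M_\omega$ for the mean over frequency, and define

$$J(x,p)=\mathrm M_\omega\log\Big|\sigma\Big(x,\omega+\frac{ip}{4\pi}\Big)\Big|^2,$$

$$\Lambda(s)=\lim_{T\to\infty}\frac1T\,\mathbb E\sup_{\phi:[0,T]\to[0,s]}\int_0^T\big[J(x,0)-J(x,\phi'(x))\big]\,dx.\tag{2}$$

The supremum is over absolutely continuous $\phi$. Thus the frequency may be moved into the complex plane at each instant, provided the accumulated displacement stays between two obstacles.

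**Theorem 1.** *There are $C,c,\varepsilon_0>0$, depending only on the delays and on $K,b,\beta$, such that for $\varepsilon\le\varepsilon_0$ the conditions (A1)–(A3) imply*

$$\sup_{S>0}\big|\,I_\varepsilon(S)-I_0(S)+\Lambda(\varepsilon\log^+S)\,\big|\le C\varepsilon^c.\tag{3}$$

*The same estimate holds if water-filling is replaced by equal power allocation in both $I_\varepsilon$ and $I_0$. The upper bound on $I_\varepsilon$ in (3) needs only (A1).*

The correction has a second description in terms of the Legendre transform
$$R(x,k)=\inf_{p\in\mathbb R}\,[J(x,p)-kp],\qquad 0\le k\le\tau_L.$$
Let $\mu_\varepsilon$ be the limiting eigenvalue distribution of $H^*H$, constructed in Lemma 3.

**Corollary 2.** *Under the hypotheses of Theorem 1 the following hold.*

*(i) Let $\operatorname{Var}k$ be the total variation of $k$ extended by zero. Then*
$$\Lambda(s)=\lim_{T\to\infty}\frac1T\,\mathbb E\min_{k:[0,T]\to[0,\tau_L]}\Big\{\int_0^T[J(x,0)-R(x,k(x))]\,dx+\frac s2\operatorname{Var}k\Big\}.\tag{4}$$

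*(ii) The high-SNR offset is*
$$\lim_{S\to\infty}\big(I_\varepsilon(S)-\log S\big)=\max_{0\le k\le\tau_L}\mathbb ER(0,k)+O(\varepsilon^c).$$

*(iii) If the law of $h$ does not depend on $\varepsilon$, then $\Lambda(s)>0$ for all $s>0$. At every $s>0$ where $\Lambda$ is differentiable,*
$$\lim_{\varepsilon\to0}\varepsilon^{-1}\mu_\varepsilon\big([0,e^{-s/\varepsilon}]\big)=\Lambda'(s).$$

In (4), $k(x)$ has the dimension of a delay. The integrand vanishes when $k(x)$ is the mean group delay $\partial_pJ(x,0)$. Formula (1) lets $k$ follow the group delay for free, whereas the true capacity charges for each change of $k$ in proportion to $\log S$.

Section II defines the capacity and reduces the problem to a determinant on a lattice. Section III evaluates this determinant and proves both results.

## II. System Model and Problem Statement

Logarithms are natural. The letters $C,c$ denote positive constants with the dependence stated in Theorem 1; in particular they never depend on $S$. We take $\varepsilon$ small throughout. Condition (A1) is always assumed, while (A2) and (A3) first enter in Section III-E.

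We realize $h$ on a probability space with a measurable, measure-preserving, ergodic flow $\vartheta_x$, so that $h(x)=h(0)\circ\vartheta_x$. For any random variable $\Phi$ we write $\Phi(x)=\Phi\circ\vartheta_x$.

### A. System Model

Let $\Pi_{\alpha,n}$ project $L_2(\mathbb R)$ onto the span of $e^{i2\pi kx/\alpha}\chi_{[0,\alpha]}(x)$, $0\le k<n$. The transmitter uses this space with energy $nS$. The receiver observes the whole output in white Gaussian noise of unit spectral density. Guard intervals of length $\tau_L$ separate consecutive blocks.

Let $\mu_{\alpha,n}$ be the eigenvalue distribution of $(H\Pi_{\alpha,n})^*(H\Pi_{\alpha,n})$ on the input space. For a probability measure $\mu$ on $[0,\infty)$ put

$$I(\mu;S)=\sup_{w\ge0,\ \int w\,d\mu\le S}\int\log(1+w(\lambda)\lambda)\,d\mu,\qquad I^{\rm eq}(\mu;S)=\int\log(1+S\lambda)\,d\mu.$$

A block is equivalent to $n$ parallel channels of total capacity $nI(\mu_{\alpha,n};S)$. We define

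$$I_\varepsilon(S)=\lim_{\alpha\to\infty}\lim_{n\to\infty}I(\mu_{\alpha,n};S).\tag{5}$$

Let $\mathsf W(\mu,\mu')$ be the quadratic Wasserstein distance between the corresponding laws of $\sqrt\lambda$. We use two elementary bounds:

$$|I(\mu;S)-I(\mu';S)|\le\sqrt S\,\mathsf W(\mu,\mu'),\qquad 0\le I(\mu;S)-I^{\rm eq}(\mu;S)\le\int\frac{d\mu}{1+S\lambda}.\tag{6}$$

For the first, $\log(1+w\lambda)$ is $\sqrt w$-Lipschitz in $\sqrt\lambda$. Transport the allocation along a coupling, and use Cauchy–Schwarz and concavity in $w$. The same bound holds for $I^{\rm eq}$. The second bound follows by integrating
$$\max_{w\ge0}\Big[\log(1+w\lambda)+1-\frac wS\Big]\le\log(1+S\lambda)+\frac1{1+S\lambda}.$$

The delays generate a free abelian subgroup of $\mathbb R$ of some rank $d$. Fix an isomorphism $\tau$ from $\mathbb Z^d$ onto this group, and define $v_j$ by $\tau(v_j)=\tau_j$. Note that $v_0=0$. The lattice matrix of the channel is
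$$\mathsf H_{n,n-v_j}=h_j(\varepsilon\tau(n)),\qquad n\in\mathbb Z^d,$$
with all other entries zero. We call the positions $(n,n-v_j)$ *edges*. We write $H_Q$ for the compression of $\mathsf H$ to a cube $Q$. Unless stated otherwise, $Q=\{0,\dots,2^m-1\}^d$ and $N=|Q|$.

The line $\omega\mapsto\omega(\tau(e_1),\dots,\tau(e_d))$ is equidistributed in $\mathbb T^d$. Accordingly, $\mathrm M_\omega$ means integration over this torus:
$$\sigma_p(x,\theta)=\sum_jh_j(x)e^{p\tau_j/2}e^{-i2\pi\langle v_j,\theta\rangle},\qquad J(x,p)=\int_{\mathbb T^d}\log|\sigma_p(x,\theta)|^2\,d\theta.$$
If $\mu_0$ is the law of $|\sigma_0(0,\theta)|^2$ for uniform $\theta$, then (1) is $I_0(S)=I(\mu_0;S)$.

We also need frozen matrices. On $D=\{0,\dots,\ell-1\}^d$, with $\ell$ large, let $G_{\theta,p}$ be the operator
$$f\mapsto\sum_jh_j(0)e^{p\tau_j/2}f(\cdot-v_j)$$
with boundary condition $f(n+\ell n')=e^{i2\pi\ell\langle n',\theta\rangle}f(n)$. It is normal, with eigenvalues $\sigma_p(0,\theta+k/\ell)$, $k\in D$.

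**Lemma 3.** *There is a probability measure $\mu_\varepsilon$ such that $\lim_\alpha\lim_n\mu_{\alpha,n}=\mu_\varepsilon$ almost surely, and the mean eigenvalue distribution of $H_Q^*H_Q$ tends to $\mu_\varepsilon$ as $m\to\infty$. These limits hold in $\mathsf W$, and*
$$\mathsf W(\mu_\varepsilon,\mu_0)\le C\varepsilon^{\beta/4}.\tag{7}$$
*In particular $I_\varepsilon(S)=I(\mu_\varepsilon;S)$.*

*Proof.* Suppose first that $h$ is bounded, and let $P$ restrict to $[0,\alpha]$. Each power $(PH^*HP)^k$ is a finite sum $\sum_{|\gamma|<\alpha}f_\gamma U_\gamma$, where $f_\gamma$ is a bounded function and $U_\gamma$ is the cyclic shift by $\gamma$.

The shifts commute with $\Pi_{\alpha,n}$. Parseval's identity gives $\|[\Pi_{\alpha,n},f_\gamma]\|_{\rm HS}^2=o(n)$. Hence the $k$th moment of $\mu_{\alpha,n}$ is
$$n^{-1}\operatorname{tr}\Pi_{\alpha,n}(PH^*HP)^k+o(1),$$
and this tends to $\alpha^{-1}\int_0^\alpha f_0$.

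Outside a bounded neighborhood of the endpoints, $f_0(x)=((\mathsf H^*\mathsf H)^k)_{00}\circ\vartheta_{\varepsilon x}$. By the ergodic theorem the moment tends to $\mathbb E((\mathsf H^*\mathsf H)^k)_{00}$ as $\alpha\to\infty$. The mean moments of $H_Q^*H_Q$ have the same limit. All these measures are supported in one compact interval, so they converge in $\mathsf W$.

For operators $A,A'$ on an $n$-dimensional space, Mirsky's inequality bounds the distance between the eigenvalue distributions of $A^*A$ and $A'^*A'$ by $n^{-1/2}\|A-A'\|_{\rm HS}$. Thus replacing $h$ by a bounded truncation $h'$ moves $\mu_{\alpha,n}$ by at most
$$\sum_j\Big(\frac1\alpha\int_{\tau_j}^{\alpha+\tau_j}|h_j-h_j'|^2(\varepsilon x)\,dx\Big)^{1/2},$$
uniformly in $n$. It moves the mean lattice distribution by at most $\sum_j\|h_j(0)-h_j'(0)\|_{L_2}$. The ergodic theorem and completeness of $\mathsf W$ give the general case.

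For (7), tile $Q$ by dyadic cubes of side $\ell\asymp\varepsilon^{-1/2}$. Compare $H_Q$ with the direct sum of the matrices $G_{\theta,0}$ frozen at their corners, with $\theta$ uniform. The squared singular values of this sum have mean distribution $\mu_0$. The expected squared Hilbert–Schmidt distance is at most $CN(\ell^{-1}+(\varepsilon\ell)^{2\beta})$, and Mirsky's inequality gives (7). ∎

### B. The Variational Problem

The function $J(x,\cdot)$ is convex, because it is a torus average of a plurisubharmonic function in logarithmic coordinates. Put $\kappa(p)=\max(1,e^{p\tau_L/2})$ and $\underline h=\min(|h_0|,|h_L|)$.

**Lemma 4.** *There is $a\in(0,\beta/2]$ such that, for all $p$, $x$ and $\lambda>0$,*

$$\log\underline h(x)^2-C\le J(x,p)-\tau_Lp_+\le2\log\sum_j|h_j(x)|,\tag{8}$$

$$\int\log\big(\lambda\kappa(p)^2+|\sigma_p(x,\theta)|^2\big)\,d\theta\le J(x,p)+C\lambda^{a/2}\underline h(x)^{-a},\tag{9}$$

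$$\mathbb E\sup_p|J(x,p)-J(0,p)|\le C\big(\mathbb E|h(x)-h(0)|\big)^a\le C|x|^{a\beta}.\tag{10}$$

*Moreover $\int\lambda^{-a/2}d\mu_0\le C$, and all slopes of $J(x,\cdot)$ lie in $[0,\tau_L]$.*

*Proof.* By rational approximation of $\tau$, choose $w\in\mathbb Z^d$ such that $\langle v_j,w\rangle$ is strictly increasing in $j$. Along a closed curve $y\mapsto\theta+yw$, the symbol is a polynomial in $e^{-i2\pi y}$ of degree $\langle v_L,w\rangle$. Its first or last coefficient has modulus at least $\kappa\underline h$.

Factor this polynomial or its reversal, and apply Hölder's inequality to the linear factors. If $a\langle v_L,w\rangle\le1/2$, this gives
$$\int|\sigma_p|^{-a}\,d\theta\le C(\kappa\underline h)^{-a}.$$
The bound for $\mu_0$ follows, and Jensen's inequality gives the lower bound in (8). The upper bound in (8) is immediate. Convexity and (8) confine the slopes to $[0,\tau_L]$.

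The inequality $\log(1+y)\le Cy^{a/2}$ gives (9). Similarly,
$$J(x,p)-J(0,p)\le2\int\log\Big(1+\frac{C\kappa|h(x)-h(0)|}{|\sigma_p(0,\theta)|}\Big)d\theta\le C|h(x)-h(0)|^a\,\underline h(0)^{-a}.$$
Exchange $x$ and $0$, and apply Cauchy–Schwarz and (A1), to obtain (10). ∎

A *weight of height $s$* is a random variable $\Phi\in[0,s]$ whose paths $\Phi(x)$ are absolutely continuous with derivative $\dot\Phi(x)$, where $\dot\Phi$ is integrable. Stationarity gives $\mathbb E\dot\Phi=0$.

For any random variable $\Phi\in[0,s]$, the average $\Phi_r=r^{-1}\int_0^r\Phi(y)\,dy$ is a weight of height $s$, with derivative $(\Phi(r)-\Phi(0))/r$. If $\Phi$ is itself a weight, Taylor's formula gives

$$\mathbb E|\Phi_r(x)-\Phi_r(0)-x\dot\Phi_r|\le x^2\,\mathbb E|\dot\Phi|/r.\tag{11}$$

**Lemma 5.** *The limit (2) exists and equals the supremum over weights of height $s$,*
$$\Lambda(s)=\sup_\Phi\mathbb E\big[J(0,0)-J(0,\dot\Phi)\big].\tag{12}$$
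*The function $\Lambda$ is concave and nondecreasing, $\Lambda(0)=0$, and $|\Lambda(s)-\Lambda(s')|\le C|s-s'|^c$. Every weight satisfies*
$$\mathbb EJ(0,\dot\Phi_r)\le\mathbb EJ(0,\dot\Phi)+Cr^{a\beta}.\tag{13}$$

*Proof.* The path of a weight is admissible in (2), which gives one inequality in (12) for every $T$.

Conversely, approximate the expected supremum in (2) by a measurable choice of $\phi$ from a finite family. This is possible because $W^{1,1}[0,T]$ is separable and $J$ is Lipschitz in $p$. Then $\Phi=T^{-1}\int_0^T\phi(y)\circ\vartheta_{-y}\,dy$ is a weight of height $s$, and
$$\Big|\dot\Phi-\frac1T\int_0^T\phi'(y)\circ\vartheta_{-y}\,dy\Big|\le\frac sT.$$
Convexity and stationarity yield
$$\mathbb EJ(0,\dot\Phi)\le\frac1T\,\mathbb E\int_0^TJ(y,\phi'(y))\,dy+\frac{\tau_Ls}T.$$
This proves (12).

Since $\dot\Phi_r$ is an average of shifts of $\dot\Phi$, convexity and (10) give (13). Also $|\dot\Phi_r|\le s/r$, so $\Lambda(s)\le\tau_Ls/r+Cr^{a\beta}$ for every $r>0$. Hence $\Lambda(s)\le Cs^c$.

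Monotonicity and $\Lambda(0)=0$ are clear. Convex combinations of weights show that $\Lambda$ is concave. It is therefore subadditive, and the modulus of continuity follows. ∎

### C. Problem Statement

Put $\eta=\varepsilon^{\beta/4}$. Estimates (6) and (7) settle the range $S\le1/\eta$. For larger $S$, set $t=1/S$. By (6), the task is essentially to evaluate

$$\int\log(t+\lambda)\,d\mu_\varepsilon=\lim_{m\to\infty}\frac1N\,\mathbb E\log\det(t+H_Q^*H_Q),\qquad0<t\le\eta,\tag{14}$$

with an error independent of $t$. Direct estimates lose a factor $t^{-1/2}$ when a gain is frozen, and a factor $\log(1/t)$ when a cube is cut. Both losses must be avoided.

## III. Asymptotic Trace Formulas

We first add auxiliary Gaussian noise to the edges and average the determinant. This makes it stable under changes of the gains, uniformly in $t$ (Section III-A). A diagonal scaling then replaces $t$ by $\eta$ (Section III-B), after which a local symbol calculus applies (Sections III-C and III-D). Finally, the roughness of the fading allows us to remove the auxiliary noise (Section III-E).

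### A. Stability of Averaged Determinants

Let $A$ be a finite, possibly rectangular matrix with $N$ columns, whose rows and columns are labelled by points of a common set. Give each position $e$ a noise level $\delta_e\ge0$. Put $\tilde A_e=A_e+\delta_eV_e$, where the $V_e$ are independent standard complex Gaussians.

For a real function $u$ on the labels, let $(A_u)_{nn'}=e^{(u_n-u_{n'})/2}A_{nn'}$. Define
$$Z_t(A)=\mathbb E_V\det(t+\tilde A^*\tilde A),\qquad \Psi(A,u)=\log\mathbb E_V\det(\eta+\tilde A_u^*\tilde A_u).$$
In this subsection and the next, $\eta>0$ is arbitrary. Thus $\log Z_t$ is the special case $u=0$, $\eta=t$.

A *matching* $\mathcal M$ is a set of positions with distinct rows and distinct columns. We write $A^{\mathcal M}$ for $A$ with these rows and columns deleted.

**Lemma 6.**

*(a) $\Psi$ is convex in $u$, is unchanged by adding a constant to $u$, and satisfies $|\partial\Psi/\partial u_n|\le1$.*

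*(b) If $\delta_e>0$, changing $A_e$ by $z$ changes $\Psi$ by at most $2\log(1+|z|/\delta_e)$.*

*(c) Deleting a row decreases $\Psi$ by an amount between $0$ and $\log(1+\mathbb E_V\|\mathbf r\|^2/\eta)$, where $\mathbf r$ is that row of $\tilde A_u$.*

*(d) We have*
$$Z_t(A)=\sum_{\mathcal M}\Big(\prod_{e\in\mathcal M}\delta_e^2\Big)\det\big(t+(A^{\mathcal M})^*A^{\mathcal M}\big).$$

*Proof.* For sets $X$ of rows and $Y$ of columns, the Cauchy–Binet formula gives
$$\det(\eta+A_u^*A_u)=\sum_{|X|=|Y|}\eta^{N-|Y|}e^{\sum_Xu-\sum_Yu}\,|\det A_{XY}|^2.\tag{15}$$
This proves (a). It also writes the determinant as $\|F(A)\|^2$, where the vector $F$ of weighted minors is affine in each entry.

For (b), write $F(\tilde A)=F_0+\tilde A_eF_1$, and take norms in $L_2$ of the other noise variables. Then
$$e^\Psi=\|F_0+A_eF_1\|^2+\delta_e^2\|F_1\|^2.$$
Its square root changes by at most $|z|\|F_1\|\le|z|e^{\Psi/2}/\delta_e$. Exchanging the two values of $A_e$ gives the other direction.

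For (c), adding the row $\mathbf r$ multiplies the determinant by a number between $1$ and $1+\|\mathbf r\|^2/\eta$, and different rows are independent.

For (d), expand $F(\tilde A)$ in the orthonormal monomials $\prod_{e\in\mathcal M}V_e$. The derivative $\partial_{\mathcal M}F$ vanishes unless $\mathcal M$ is a matching. For a matching, (15) gives $\|\partial_{\mathcal M}F\|^2=\det(t+(A^{\mathcal M})^*A^{\mathcal M})$. ∎

### B. A Scaling Theorem

A polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. We use two known facts.

- If $f$ and $g$ are stable, then $f(-\partial)g$ is stable or identically zero (Lieb and Sokal [19]). In particular this applies to the operator $1-\delta^2\partial_i\partial_j$.
- A real stable polynomial $g$ that is affine in each variable satisfies $\partial_ig\,\partial_jg\ge g\,\partial_i\partial_jg$ at all real points (Brändén [20]).

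**Theorem 7.** *Let $A$ be any $N\times N$ matrix, and suppose that all diagonal noise levels are at least $\delta>0$. For $0<t\le\eta$,*

$$0\le\min_{u\in[0,\log(\eta/t)]^N}\Psi(A,u)-\log Z_t(A)\le\frac{2N\sqrt\eta}{\delta}.$$

*Proof.* Consider the polynomial with nonnegative coefficients
$$\mathcal P(\xi,\zeta)=\sum_{|X|=|Y|}\mathbb E_V|\det\tilde A_{XY}|^2\prod_{n\notin Y}\xi_n\prod_{n\notin X}\zeta_n.$$
By (15),
$$Z_t(A)=\mathcal P(t\mathbf1,\mathbf1),\qquad e^{\Psi(A,u)}=\mathcal P\big(te^u,(\eta/t)e^{-u}\big).$$
The admissible $u$ correspond exactly to the points with $\xi_n\ge t$, $\zeta_n\ge1$ and $\xi_n\zeta_n=\eta$ for all $n$. Monotonicity of $\mathcal P$ proves the first inequality.

Without noise the polynomial is
$$\mathcal P_0(\xi,\zeta)=\Big(\prod_n\zeta_n\Big)\det\big(\operatorname{diag}\xi+A^*(\operatorname{diag}\zeta)^{-1}A\big).$$
If all $\operatorname{Im}\xi_n>0$ and all $\operatorname{Im}\zeta_n<0$, the matrix has positive definite imaginary part. So $\mathcal P_0(\xi,-\zeta)$ is stable.

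Expanding each minor as in Lemma 6(d) gives
$$\mathcal P=\prod_{n,n'}\big(1+\delta_{nn'}^2\partial_{\zeta_n}\partial_{\xi_{n'}}\big)\mathcal P_0.$$
Hence $\mathcal P(\xi,-\zeta)$ is stable as well. At every positive point we obtain
$$\frac{\partial_{\xi_n}\mathcal P}{\mathcal P}\cdot\frac{\partial_{\zeta_n}\mathcal P}{\mathcal P}\le\frac{\partial_{\xi_n}\partial_{\zeta_n}\mathcal P}{\mathcal P}\le\frac1{\delta^2}.\tag{16}$$
The first inequality is Brändén's, reversed by the sign change in $\zeta$. For the second, write $\mathcal P=(1+\delta_{nn}^2\partial_{\xi_n}\partial_{\zeta_n})\mathcal P_1$. Here $\mathcal P_1$ has nonnegative coefficients and the same mixed derivative as $\mathcal P$.

Now start at $(t\mathbf1,\mathbf1)$ and treat the indices one at a time. At index $n$, let $x,y>0$ be the two factors on the left of (16). Increase $\xi_n$ by $\sqrt{\eta y/x}$ and $\zeta_n$ by $\sqrt{\eta x/y}$. Since $\mathcal P$ is affine in each variable, it is multiplied by at most
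$$1+2\sqrt{\eta xy}+\eta/\delta^2\le(1+\sqrt\eta/\delta)^2.$$
Along this segment $\xi_n\zeta_n$ increases from $t$ to a value above $\eta$. We stop where it equals $\eta$, which only lowers the factor. After $N$ steps we have an admissible point at which $\mathcal P\le(1+\sqrt\eta/\delta)^{2N}Z_t(A)$. ∎

**Discussion.** The error does not involve $t$. The SNR enters only through the allowed range of $u$, and this is the origin of the obstacles in (2). The vector $u$ constructed in the proof is a measurable function of $A$.

### C. Symbol Calculus on Cubes

We return to the channel. Put noise of level $\delta$ on every edge and none elsewhere. In this subsection and the next,

$$\eta=\varepsilon^{\beta/4},\qquad \varepsilon^{\beta/16}\le\delta\le\varepsilon^{\beta/32},\qquad r=\varepsilon^{1/2},\tag{17}$$

and the side $\ell$ of $D$ is the power of two in $[\varepsilon^{-1/8},2\varepsilon^{-1/8})$.

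Let $\Psi_D^+(u)$ be $\Psi$ for the submatrix of $\mathsf H$ with columns in $D$ and all rows that have an edge in these columns. Define $\Psi_D^-(u)$ in the same way, keeping only the rows $n$ with $n-v_j\in D$ for all $j$. For a random variable $\Phi$, set
$$u[\Phi]_n=\varepsilon^{-1}\Phi(\varepsilon\tau(n)).$$

**Lemma 8.** *For every weight $\Phi$, of any height,*
$$\big|\ell^{-d}\,\mathbb E\Psi_D^\pm(u[\Phi_r])-\mathbb EJ(0,\dot\Phi_r)\big|\le C\varepsilon^c\big(1+\mathbb E|\dot\Phi|\big).$$

*Proof.* Put $p=\dot\Phi_r$, so that $\mathbb E|p|\le\mathbb E|\dot\Phi|$. We make three replacements and record the expected error per site.

1. Replace $u[\Phi_r]_n$ by $p\tau(n)$. By Lemma 6(a) and (11), the error is at most $C\varepsilon\ell^2\,\mathbb E|\dot\Phi|/r$.
2. Freeze all gains at time zero. By Lemma 6(b) and (A1), the error is at most $C(\varepsilon\ell)^\beta/\delta$.
3. Replace the scaled matrix by $G=G_{\theta,p}$, with noise level $\delta e^{p\tau_j/2}$ on its edges of type $j$. Only $O(\ell^{d-1})$ rows are deleted or added. By Lemma 6(c), the error is at most $C(\mathbb E|p|+\log(1/\eta))/\ell$.

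Each error is at most $C\varepsilon^c(1+\mathbb E|\dot\Phi|)$.

Let $E$ be the noise matrix added to $G$. By Lemma 6(d), the averaged determinant is at least $\det G^*G$. The mean of $\ell^{-d}\log\det G^*G$ over $\theta$ is exactly $J(0,p)$.

For the upper bound, put $\lambda=\sqrt\delta\,\kappa(p)^2\ge\eta$. Since $(G+E)^*(G+E)\le(1+\delta)G^*G+(2/\delta)E^*E$,
$$\det\big(\eta+(G+E)^*(G+E)\big)\le\det\big(\lambda+(1+\delta)G^*G\big)\det\Big(1+\frac{2E^*E}{\delta\lambda}\Big).$$
By Hadamard's inequality and independence of the columns, the last factor has expectation at most $(1+C\sqrt\delta)^{\ell^d}$. Take logarithms, divide by $\ell^d$ and average over $\theta$. By (9), the result is at most
$$J(0,p)+C\sqrt\delta+C\delta^{a/4}\underline h(0)^{-a}.$$
Taking expectations completes the proof. ∎

### D. The Averaged Szegő Limit

For any $\delta\ge0$, let
$$z_m(\delta)=N^{-1}\,\mathbb E\log Z_t(H_Q),$$
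with noise level $\delta$ on all edges. By Lemma 6(d), $z_m$ is nondecreasing and is convex as a function of $\log\delta$. The limit of $z_m(0)$ is (14).

**Lemma 9.** *Let $0<t\le\eta$ and $s=\varepsilon\log(\eta/t)$. For $\delta$ in the range (17),*
$$\limsup_{m\to\infty}\big|z_m(\delta)-\mathbb EJ(0,0)+\Lambda(s)\big|\le C\varepsilon^c.$$

*Proof. Upper bound.* Choose a weight $\Phi$ of height $s$ within $\varepsilon$ of the supremum in (12). By (8), $\mathbb E|\dot\Phi|=2\mathbb E\dot\Phi_+\le C$.

The function $u[\Phi_r]$ is admissible in Theorem 7, so $\log Z_t(H_Q)\le\Psi(H_Q,u[\Phi_r])$. Tile $Q$ by translates of $D$. Fischer's determinant inequality, independence of the noise in different columns, and Lemma 6(c) bound $\Psi$ by the sum of $\Psi^+$ over the tiles. By stationarity,
$$z_m(\delta)\le\ell^{-d}\,\mathbb E\Psi_D^+(u[\Phi_r]).$$
Lemma 8 and (13) give the upper bound.

*Lower bound.* Here $o(\cdot)$ refers to $m\to\infty$ with $\varepsilon$ and $t$ fixed. Theorem 7 supplies a random $u\in[0,s/\varepsilon]^Q$ such that
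$$N^{-1}\,\mathbb E\Psi(H_Q,u)\le z_m(\delta)+2\sqrt\eta/\delta\le C.\tag{18}$$
The last bound is Hadamard's inequality. Extend $u$ by zero to $\mathbb Z^d$. This function may be irregular and may depend on all $d$ coordinates. We turn it into a weight in three steps.

*Step 1: increments.* Apply Lemma 6(d) to the scaled matrix. Keep only the matching formed by the edges $(n,n-v_1)$ in $Q$ with $u_n>u_{n-v_1}$. Since $\delta^2\ge\eta$,
$$\Psi(H_Q,u)\ge N\log\eta+\sum_{n,\,n-v_1\in Q}(u_n-u_{n-v_1})_+.$$
The increments sum to zero over $\mathbb Z^d$, and those crossing the boundary contribute $o(N)$. So (18) gives, for large $m$,
$$\mathbb E\sum_{n\in\mathbb Z^d}|u_n-u_{n-v_1}|\le CN\log(1/\varepsilon).\tag{19}$$

*Step 2: stationarity.* Define
$$\Xi=\frac\varepsilon N\sum_{n\in Q}u_n\circ\vartheta_{-\varepsilon\tau(n)}\in[0,s].$$
Then
$$u[\Xi]_k=\frac1N\sum_{n\in\mathbb Z^d}u_{k+n}\circ\vartheta_{-\varepsilon\tau(n)}.\tag{20}$$
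Fix one of the $\ell^d$ grids of cubes of side $\ell$. Delete all rows of $H_Q$ except those used by $\Psi^-$ in the cubes contained in $Q$. This decreases $\Psi$, and the remaining averaged determinant factors over the cubes. Each of the $o(N)$ uncovered columns contributes $\log\eta$. Averaging over the grids gives
$$\mathbb E\Psi(H_Q,u)\ge\ell^{-d}\sum_{n:\,D+n\subset Q}\mathbb E\Psi^-_{D+n}(u)-o(N).$$
By stationarity, the term with index $n$ equals $\mathbb E\Psi_D^-(u_{\cdot+n}\circ\vartheta_{-\varepsilon\tau(n)})$. The average of these arguments differs from (20) by $o(1)$, uniformly on $D$. Lemma 6(a) therefore yields
$$N^{-1}\,\mathbb E\Psi(H_Q,u)\ge\ell^{-d}\,\mathbb E\Psi_D^-(u[\Xi])-o(1).\tag{21}$$

*Step 3: smoothing.* Let $\Phi=\Xi_{\varepsilon\tau_1}$. This is a weight of height $s$ with
$$\dot\Phi=(u[\Xi]_{v_1}-u[\Xi]_0)/\tau_1.$$
By (19) and (20), $\mathbb E|\dot\Phi|\le C\log(1/\varepsilon)$.

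The variable $\Phi_r$ is an average of the shifts $\Xi(y)$ with $0\le y\le r+\varepsilon\tau_1$. Under the expectation, shifting $\Xi$ by $y$ is the same as shifting the gains by $-y$. Convexity, Lemma 6(b) and (A1) thus give
$$\ell^{-d}\,\mathbb E\Psi_D^-(u[\Phi_r])\le\ell^{-d}\,\mathbb E\Psi_D^-(u[\Xi])+Cr^\beta/\delta.$$
By Lemma 8 and (12), the left side is at least $\mathbb EJ(0,0)-\Lambda(s)-C\varepsilon^c$. Combining this with (18) and (21) proves the lower bound. ∎

### E. Removing the Auxiliary Noise

For incommensurate delays, the sampling times $\varepsilon\tau(n)$ become dense as $Q$ grows. The entries of $H_Q$ then contain no independent component of fixed size. We therefore remove the noise one dyadic scale at a time.

**Lemma 10.** *Assume (A2) and (A3). There is a constant $b'\ge1$ such that, with $\delta_q=(\varepsilon2^{-q})^{b'}$,*
$$0\le z_m(\delta_q)-z_m(0)\le C2^{-q}\big(q+\log(1/\varepsilon)\big)$$
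*for all $m\ge q\ge1$ and all $t>0$.*

*Proof. Step 1: one cube.* By (A3), the times $x_n=\varepsilon\tau(n)$ in a cube of side $2^k$ are separated by $\rho=c\varepsilon2^{-kb}\le1$. For $\rho$-separated points, the Montgomery–Vaughan inequality [21] gives
$$\int_{-1/\rho}^{1/\rho}\Big|\sum_nc_ne^{i2\pi\nu x_n}\Big|^2d\nu\ge\rho^{-1}\sum_n|c_n|^2.$$
By (A2), the covariance matrix of the variables $g_j(x_n)$ is therefore at least $(\varepsilon\rho/2)^b$ times the identity. If $b'$ is large enough, the entries on the edges of the cube can be written in law as
$$A_e+\delta_k'V_e',\qquad \delta_k'=4(L+1)2^{kd}\delta_k,$$
where the $V_e'$ are independent standard complex Gaussians, independent of $A$.

Let $G$ be any fixed submatrix of $\mathsf H$ in this cube. Put auxiliary noise of level at most $\delta_k$ on its edges, and define
$$\varrho(G)=\frac{Z_t(G)}{\det(t+G^*G)}.$$
We claim that
$$\mathbb E\sqrt{\varrho(G)}\le2.\tag{22}$$
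With $F$ as in the proof of Lemma 6,
$$\sqrt{\varrho(G)}\le\sum_{\mathcal M}\delta_k^{|\mathcal M|}\frac{\|\partial_{\mathcal M}F(G)\|}{\|F(G)\|}.$$
A standard complex Gaussian satisfies $\mathbb E|V'-z|^{-1}\le\sqrt\pi$ for all $z$. Hence, for any vectors $F_0,F_1$,
$$\mathbb E\|F_0+\delta_k'V'F_1\|^{-1}\le\frac{\sqrt\pi}{\delta_k'\|F_1\|}.$$
The numerator $\|\partial_{\mathcal M}F\|$ does not depend on the entries in $\mathcal M$. Integrating those entries one at a time bounds the expected quotient by $(\sqrt\pi/\delta_k')^{|\mathcal M|}$. There are at most $(L+1)2^{kd}$ edges, so
$$\mathbb E\sqrt{\varrho(G)}\le(1+\sqrt\pi\,\delta_k/\delta_k')^{(L+1)2^{kd}}\le e^{\sqrt\pi/4}<2.$$

*Step 2: one scale.* For $q\le k\le m$, let $\mathcal B_k$ be the set of edges of $H_Q$ that join different dyadic cubes of side $2^k$. Let $\mathcal B_{q-1}$ be the set of all edges. These sets decrease, $\mathcal B_m$ is empty, and $|\mathcal B_k|\le C2^{-k}N$ for $k\ge q$.

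Write $w(\mathcal B,\delta)$ for $\mathbb E\log Z_t(H_Q)$ with noise level $\delta$ on $\mathcal B$ and none elsewhere. We show that
$$w(\mathcal B_{k-1},\delta_k)\le w(\mathcal B_k,\delta_k)+C2^{-k}N\log(1/\delta_k).\tag{23}$$
On both sides, set the entries of $H_Q$ on $\mathcal B_k$ to zero while keeping their noise. By Lemma 6(b), the expected cost is at most $C|\mathcal B_k|\log(1/\delta_k)$.

Next, expand in the noise on $\mathcal B_k$, using Lemma 6(d) conditionally on the remaining noise. Each averaged determinant becomes a sum over matchings $\mathcal M\subset\mathcal B_k$ of $\delta_k^{2|\mathcal M|}$ times a product over the cubes. The factor of a cube is $Z_t(G)$ on the left and $\det(t+G^*G)$ on the right. Here $G$ is the matrix of that cube with the rows and columns of $\mathcal M$ deleted.

The ratio of the two sums is thus at most the product over the cubes of $\max_G\varrho(G)$. Only rows and columns near the boundary of a cube can be deleted, so each maximum is over at most $\exp(C2^{k(d-1)})$ matrices. By Jensen's inequality and (22),
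$$\mathbb E\log\max_G\varrho(G)\le2\log\sum_G\mathbb E\sqrt{\varrho(G)}\le C2^{k(d-1)}.$$
Summing over the $2^{-kd}N$ cubes proves (23). No independence between the gains in different cubes is needed.

*Step 3: all scales.* Lemma 6(d) also gives
$$w(\mathcal B_k,\delta_k)\le w(\mathcal B_k,\delta_{k+1})+2|\mathcal B_k|\log(\delta_k/\delta_{k+1}).$$
Alternate this inequality with (23) for $k=q,\dots,m$. We obtain
$$z_m(\delta_q)-z_m(0)\le C\sum_{k\ge q}2^{-k}\big(k+\log(1/\varepsilon)\big),$$
which is the stated bound. ∎

### F. Combining the Results

*Proof of Theorem 1.* Suppose first that $S\le1/\eta$. By (6) and (7), $|I_\varepsilon(S)-I_0(S)|\le C\varepsilon^{\beta/8}$, and the same holds for equal power. Lemma 5 gives $\Lambda(\varepsilon\log^+S)\le C\varepsilon^c$. This proves (3) in this range.

Now let $t=1/S<\eta$. Take $2^q\in[1/\varepsilon,2/\varepsilon)$, and put $\delta_-=\varepsilon^{\beta/16}$ and $\delta_+=\varepsilon^{\beta/32}$. Convexity in $\log\delta$ gives
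$$0\le z_m(\delta_-)-z_m(\delta_q)\le\frac{\log(\delta_-/\delta_q)}{\log(\delta_+/\delta_-)}\big(z_m(\delta_+)-z_m(\delta_-)\big).$$
The quotient of logarithms is bounded by a constant. By Lemma 9, the last difference is at most $C\varepsilon^c$ for large $m$. Lemma 10 then gives $z_m(0)=z_m(\delta_-)+O(\varepsilon^c)$.

Apply Lemma 9 once more, and use Lemma 5 to replace $\varepsilon\log(\eta S)$ by $\varepsilon\log S$. By (14),
$$I^{\rm eq}(\mu_\varepsilon;S)=\log S+\mathbb EJ(0,0)-\Lambda(\varepsilon\log S)+O(\varepsilon^c).\tag{24}$$
On the other hand, (9) with $p=0$ gives
$$I^{\rm eq}(\mu_0;S)=\log S+\mathbb EJ(0,0)+O(\eta^{a/2}).$$
This proves the equal-power statement.

The function $(1+\lambda/\eta)^{-1}$ is $\eta^{-1/2}$-Lipschitz in $\sqrt\lambda$. For $\mu=\mu_0$ and for $\mu=\mu_\varepsilon$, estimates (6) and (7) and Lemma 4 therefore yield
$$0\le I(\mu;S)-I^{\rm eq}(\mu;S)\le C\eta^{a/2}+C\eta^{-1/2}\varepsilon^{\beta/4}\le C\varepsilon^c.$$
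This proves (3).

For the upper bound alone, the inequality $z_m(0)\le z_m(\delta_-)$ replaces Lemma 10, so only (A1) is needed. ∎

*Proof of Corollary 2.* (i) By convexity, $J(x,p)=\max_{0\le k\le\tau_L}[R(x,k)+kp]$. The measurable functions $k:[0,T]\to[0,\tau_L]$ form a weakly compact convex subset of $L_2$. On this set $\int R(x,k(x))\,dx$ is concave and, by (8) and Fatou's lemma, weakly upper semicontinuous. The minimax theorem gives
$$\inf_\phi\int_0^TJ(x,\phi')\,dx=\max_k\Big\{\int_0^TR(x,k)\,dx+\inf_\phi\int_0^Tk\phi'\,dx\Big\}.$$
The constraint is $|\phi-s/2|\le s/2$, so the inner infimum is $-\frac s2\operatorname{Var}k$. Substitution in (2) gives (4).

(ii) Every weight satisfies $\mathbb EJ(0,\dot\Phi)\ge\mathbb ER(0,k)$ for each constant $k$, because $\mathbb E\dot\Phi=0$.

Conversely, let $p$ be a bounded random variable with mean zero. Up to an additive constant, $-\int_0^T(1-y/T)p(y)\,dy$ is a weight of finite height. Its derivative is $p-T^{-1}\int_0^Tp(y)\,dy$, which tends to $p$ in $L_1$ by the ergodic theorem. Hence $\mathbb EJ(0,0)-\Lambda(\infty)\le v(0)$, where
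$$v(y)=\inf\{\mathbb EJ(0,p):p\text{ bounded},\ \mathbb Ep=y\}.$$
The function $v$ is finite and convex, with slopes in $[0,\tau_L]$. If $k$ is a subgradient at zero, then $v(0)\le\mathbb E[J(0,p)-kp]$ for all bounded $p$. Thus $v(0)\le\mathbb ER(0,k)$, and
$$\Lambda(\infty)=\mathbb EJ(0,0)-\max_k\mathbb ER(0,k).\tag{25}$$
By (24), $\int\log(t+\lambda)\,d\mu_\varepsilon$ decreases to a finite limit as $t\downarrow0$. So $\mu_\varepsilon$ has no atom at zero, and (6) shows that $I-I^{\rm eq}\to0$ as $S\to\infty$. Now (24) and (25) prove (ii).

(iii) If $\Lambda(\infty)=0$, then by (25) some constant $k$ is almost surely a subgradient of $J(0,\cdot)$ at zero. However, the slope there is $0$ when $|h_0|>\sum_{j>0}|h_j|$, and it is $\tau_L$ when $|h_L|>\sum_{j<L}|h_j|$. This follows by expanding the logarithm around the dominant term. Both events have positive probability by (A2). Hence $\Lambda(\infty)>0$, and concavity gives $\Lambda(s)>0$ for all $s>0$.

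By (24), the concave functions $s\mapsto-\int\log(e^{-s/\varepsilon}+\lambda)\,d\mu_\varepsilon$ converge to $\Lambda(s)-\mathbb EJ(0,0)$. Their derivatives are $n_\varepsilon(s)/\varepsilon$, where
$$n_\varepsilon(s)=\int(1+e^{s/\varepsilon}\lambda)^{-1}d\mu_\varepsilon.$$
These derivatives converge to $\Lambda'(s)$ wherever it exists. For $0<y<s$,
$$n_\varepsilon(s+y)-e^{-y/\varepsilon}\le\mu_\varepsilon([0,e^{-s/\varepsilon}])\le(1+e^{-y/\varepsilon})\,n_\varepsilon(s-y).$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. Then let $y\to0$ through values for which $\Lambda'(s\pm y)$ exist. ∎

**Discussion.** The obstacle problem can be solved explicitly for two paths. Take $\tau_1=1$ and $h_0=1$, and let $h_1$ have period one, with a uniformly random time origin. Then $J(x,p)=(p+\log|h_1(x)|^2)_+$. Suppose that $\log|h_1|^2$ has one positive and one negative arc per period, with areas $A_+$ and $A_-$. Then
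$$\Lambda(s)=\min(s,A_+,A_-).$$
For the upper bound use (4), whose proof needs only (A1), with $k=0$, with $k=1$, and with $k$ the indicator of the positive arcs. For the lower bound take
$$\phi'=-\frac{\min(s,A_+,A_-)}{A_\pm}\log|h_1|^2$$
on the respective arcs.

Condition (A2) cannot be dropped. Take delays $0,1,\sqrt2$ and gains $1,1,e^{i2\pi(x+x_0)}$, with $x_0$ uniform on $[0,1]$. Conditions (A1) and (A3) hold. Here $J$ is deterministic and independent of $x$, so $\Lambda\equiv0$ by Jensen's inequality. Formula (3) would predict the high-SNR offset
$$\int_{\mathbb T^2}\log|1+e^{i2\pi\theta_1}+e^{i2\pi\theta_2}|^2\,d\theta=0.646\ldots,$$
an integral evaluated by Smyth [22].

However, $H=1+U+U'$, where $U$ and $U'$ are unitaries that commute up to the phase $e^{\pm i2\pi\varepsilon}$. Comparing moments shows that $\mu_\varepsilon$ is also the limiting distribution for the bidiagonal matrix with entries $1+e^{i2\pi(\theta+n\varepsilon)}$ and $1$. For a stationary ergodic bidiagonal matrix whose entries have square-integrable log-moduli, the offset is the larger of the two means of $\log|\cdot|^2$ along its diagonals [8, Prop. 14]. Both means vanish here. The true offset is therefore $0$ for every irrational $\varepsilon$.

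## IV. Conclusion

For multipath channels satisfying (A1)–(A3), the transfer function determines the wideband capacity per degree of freedom up to $O(\varepsilon^c)$ at all signal-to-noise ratios. The distribution of its modulus on real frequencies gives time–frequency water-filling. Its values at complex frequencies give the correction $\Lambda(\varepsilon\log^+S)$, which covers the whole transition to the high-SNR offset. For strictly band-limited Doppler spectra, and for delays violating (A3), we have proved only the upper bound.
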